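\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{On the Efficiency--Predictability Frontier of\\ Purchase-Count Signals in Trial-Offer Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An online cultural market must decide how strongly past purchases should influence its next customer. In the trial-offer model, a linear social signal and a ranking by quality lead to a monopoly of the best product. This suggests that efficiency and predictability come together.

We show that their rates conflict, and we determine the trade-off. The market has finitely many products, a unique best one, and positive appeals, qualities, and visibilities. The signal is any nondecreasing function of a product's own purchase count, common to all products and independent of the horizon. The ranking policy is arbitrary. For $0<\beta<1$ and $\gamma>0$, suppose that almost surely only $O(T^\beta)$ of the first $T$ customers should try an inferior product, and that the best product should fail to lead with probability at most $\exp(-(\log T)^\gamma)$ for large $T$. This is possible if and only if $\beta^\gamma\ge\rho$, where $\rho<1$ is an explicit constant of the market. We prove a corresponding characterization with any unbounded, concave, sublinear function in place of $T^\beta$.

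Among all these signals, a suitably scaled linear one has the smallest exponent of expected regret, namely $\rho$, and an integral test identifies the possible lower-order gains. For bounded nondecreasing functions of market share, with horizon-independent policies, the infimum of the regret exponents is strictly smaller. It equals $\rho^2$ with two products.
\end{abstract}

\section{Introduction}

Download counters, sales figures, and bestseller badges accompany most songs, books, and applications sold online. A strong signal of this kind concentrates attention quickly, but possibly on the wrong product. A weak one is safer, but it sends many customers to products that they are unlikely to buy.

The risk was demonstrated by the \textsc{MusicLab} experiment of Salganik, Dodds, and Watts \cite{SDW}, in which independent copies of one music market produced different hits. Krumme et al.\ \cite{Krumme} reproduced the data with a trial-offer model, where position and past purchases affect what a customer tries and quality determines whether she buys it. Abeliuk et al.\ \cite{Abeliuk} proved that social influence raises expected sales in this model under a greedy ranking. Van Hentenryck, Abeliuk, Berbeglia, and Berbeglia \cite{VABB} then showed that a linear signal and a ranking by quality almost surely give the whole market to the best product. They concluded that the effect of social influence is determined by the way it is deployed, and they proposed the study of other signals.

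Their conclusion raises a design question: \emph{which way of deploying social influence is best?} Convergence cannot decide it, because many signals lead to the same monopoly. These signals differ in their \emph{waste}, the number of customers who try an inferior product, and in their \emph{unpredictability}, the probability that the best product is not the bestseller. This paper optimizes over the signal and the ranking policy together, for a fixed market with a unique best product. Signals are nondecreasing, common to all products, and independent of the horizon. There are four results.
\begin{enumerate}
\item For signals based on a product's purchase count, we characterize the unpredictability compatible with waste $O(w(T))$, for every unbounded, concave, sublinear $w$ (Theorem~\ref{thm:frontier}). The market enters the answer through a single number $\rho$. For polynomial waste, the frontier is the curve $\beta^\gamma=\rho$ of the abstract.
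\item Among these signals, the smallest exponent of expected regret is $\rho$, and a linear signal attains it. For nonincreasing $\epsilon\ge0$, regret $O(T^{\rho-\epsilon(T)})$ is possible exactly when $\int_2^\infty \epsilon(T)/(T\log T)\,dT$ is finite (Theorem~\ref{thm:regret}).
\item The optimal exponents in these two results can be reached without knowing the qualities (Theorem~\ref{thm:learning}).
\item For bounded signals based on a product's market share, and policies that do not depend on the horizon, the infimum of the regret exponents is $\rho_0\rho$, where $\rho_0\le\rho$ is also explicit. It is approached by a linear signal with a bonus for the product that holds a majority (Theorem~\ref{thm:share}).
\end{enumerate}

The trade-off arises because two requirements act on one function, $F(T)=\sum_{d<T}1/(1+f(d))$, where $f$ is the signal. Predictability requires $F(T)$ to be large. Waste $w(T)$ requires, roughly, that $F(w(T))\ge\rho F(T)$. Both can be met at a single horizon. However, the same signal must also serve the horizons $w(T)$, $w(w(T))$, and so on, and iterating the inequality limits the growth of $F$.

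Earlier work analyzes the market produced by a given signal. Maldonado et al.\ \cite{Maldonado} studied powers of the market share. They proved convergence to a unique interior equilibrium for exponents below one and found unpredictability for exponents above one. Zhu, Cheung, and Xie \cite{Zhu} extended the convergence results to some heterogeneous markets and listed stochastic convergence rates as an open problem. Shah, Blanchet, and Johari \cite{Shah} optimized a bandit policy under a given power-law externality. They also used the event that the best option never succeeds, which is the source of our lower bound on unpredictability.

The closest mathematical results concern urns. Polynomial growth of the losing color in a linear urn is classical \cite{AK,Janson}. Gottfried and Grosskinsky \cite{GG} treated general feedback functions. In particular, they showed that the fittest agent's share tends to one when $\sum_d 1/f(d)$ diverges and $f(d)/d$ has a positive or infinite limit. Jiang et al.\ \cite{Jiang} bounded the tail of the time of the last tie for two colors with power feedback. With unequal fitness, they obtained a stretched-exponential upper bound in the sublinear case and a polynomial lower bound in the linear case. A related tension between speed and fallibility appears in the choice of step sizes for the two-armed bandit algorithm \cite{LP,LPT}. We know of no earlier work that determines the frontier, or the optimal regret exponent, over all feedback functions, even for two products without position bias.

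Section~\ref{sec:market} defines the market and Section~\ref{sec:rankings} the ranking policies. Section~\ref{sec:properties} states the results, Section~\ref{sec:illustration} illustrates them, and Section~\ref{sec:discussion} discusses their scope. The proofs follow the references.

\section{Trial-Offer Markets}
\label{sec:market}

We use the model of \cite{Krumme,VABB}. There are $n\ge2$ products and $n$ positions. Product $i$ has an \emph{appeal} $A_i>0$ and a \emph{quality} $q_i$, and position $p$ has a \emph{visibility} $v_p$. Throughout the paper,
\[
1\ge q_1>q_2\ge\dots\ge q_n>0,\qquad v_1\ge\dots\ge v_n>0,\qquad A=\min_i A_i .
\]
Products $2,\dots,n$ are called \emph{rivals}. Participants arrive one at a time. Each sees a ranking $\sigma$, which puts product $i$ in position $\sigma_i$, and tries product $i$ with probability
\[
\frac{v_{\sigma_i}a_i}{\sum_j v_{\sigma_j}a_j}.
\]
She then purchases it with probability $q_i$. The \emph{attraction} $a_i$ depends on the current purchase counts $d_1,\dots,d_n$, which start at zero.

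\paragraph{Social Signals}
A \emph{count signal} is a nondecreasing function $f:\{0,1,\dots\}\to[0,\infty)$. It sets
\[
a_i=A_i+f(d_i).
\]
The market of \cite{VABB} has $f(d)=d$, and $f=0$ means no social influence. We assume no smoothness or growth condition. A \emph{share signal}, in the spirit of \cite{Maldonado}, consists of a nondecreasing function $g:(0,1]\to(0,\infty)$ and a weight $K>0$. It sets
\[
a_i=g(\phi_i),\qquad \phi_i=\frac{KA_i+d_i}{\sum_j (KA_j+d_j)} .
\]

\paragraph{Efficiency and Predictability}
Let $N_{i,T}$ and $d_{i,T}$ count the trials and purchases of product $i$ by the first $T$ participants. The \emph{waste}, \emph{unpredictability}, and \emph{regret} are
\[
W_T=\sum_{i\ge2}N_{i,T},\qquad
U_T=\Prob\Big(d_{1,T}\le\max_{i\ge2}d_{i,T}\Big),\qquad
R_T=q_1T-\E\sum_i d_{i,T}.
\]
Minimizing regret amounts to maximizing expected purchases, the objective of \cite{VABB}. Since $\E d_{i,T}=q_i\E N_{i,T}$,
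\begin{equation}\label{eq:RW}
(q_1-q_2)\,\E W_T\le R_T\le \E W_T=\sum_{i\ge2}\E d_{i,T}/q_i .
\end{equation}
All asymptotic statements concern a fixed market as $T\to\infty$. Positive constants $c$ and $C$ may depend on the market, the signal, and the stated hypotheses, but not on $T$.

\section{Ranking Policies}
\label{sec:rankings}

A \emph{policy} chooses each ranking from the past trials and purchases, possibly at random. It may use the market parameters. A \emph{design} is a signal together with a policy, and it is a \emph{count design} or a \emph{share design} according to its signal. Neither component depends on the horizon unless we say so.

The power of rankings to suppress the rivals is measured by
\begin{equation}\label{eq:rho}
\rho=\frac{1}{q_1v_1}\,\max_{1\le k\le n-1}\ \frac{v_{n-k+1}+\dots+v_n}{1/q_2+\dots+1/q_{k+1}},
\qquad
\rho_0=\frac{q_2v_n}{q_1v_1}.
\end{equation}
We have $0<\rho_0\le\rho\le q_2v_2/(q_1v_1)<1$. The two constants coincide if $n=2$ or if all visibilities are equal. The formula for $\rho$ is a counterpart of the makespan formula for preemptive scheduling on machines of different speeds \cite{HLS}.

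\begin{lemma}\label{lem:balance}
For a distribution $\mu$ over rankings, let $\bar v_i=\sum_\sigma\mu(\sigma)v_{\sigma_i}$.
\begin{enumerate}
\item[(a)] Every $\mu$ satisfies $\max_{i\ge2}q_i\bar v_i\ge\rho\,q_1v_1$.
\item[(b)] Some $\mu$ satisfies $\bar v_1=v_1$ and $\max_{i\ge2}q_i\bar v_i\le\rho\,q_1v_1$.
\item[(c)] If ranking $\sigma$ is shown with probability proportional to $\mu(\sigma)\sum_jv_{\sigma_j}a_j$, then product $i$ is tried with probability $\bar v_ia_i/\sum_j\bar v_ja_j$.
\end{enumerate}
\end{lemma}

The \emph{balanced ranking} applies rule (c) to a distribution from (b). When the qualities are unknown, the \emph{plug-in ranking} does the same with the estimates $\hat q_i=(d_i+1)/(N_i+1)$, where $N_i$ is the current number of trials. It sorts the products by these estimates before each participant and breaks ties arbitrarily. Part (b) remains valid when there are ties.

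\begin{example}
The three-product instance of \cite{VABB} has $v=(0.7,0.2,0.01)$ and $q=(0.8,0.5,0.1)$. Here $\rho=1/32$ and $\rho_0=1/112$, while ranking by quality gives the ratio $q_2v_2/(q_1v_1)=5/28$. The distribution in (b) puts weight $5/38$ on the order $[1,2,3]$ and weight $33/38$ on $[1,3,2]$.
\end{example}

\section{The Properties of Social Signals}
\label{sec:properties}

We first represent the market in continuous time. This yields two constraints on every count signal, from which we derive the frontier and its consequences for regret.

\paragraph{The Market as a Race of Clocks}
We use the exponential embedding of Athreya and Karlin \cite{AK} and of Rubin (see \cite{Davis}), with speeds controlled by the policy. Fix a count signal $f$ and let $r_i(d)=A_i+f(d)$. Give the products independent continuous-time chains. When chain $i$ has $d$ purchases, its next trial occurs at rate $r_i(d)/q_i$ and is a purchase with probability $q_i$. The time $S_i(m)$ of its $m$th purchase is therefore a sum of independent exponential variables with rates $r_i(0),\dots,r_i(m-1)$.

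Suppose that the next participant should try product $i$ with probability proportional to $\omega_ir_i(d_i)$, where the weights $\omega_i>0$ are determined by the past and by the policy's random choices. Run chain $i$ at speed $q_i\omega_i$ until some chain makes a trial. By memorylessness, the resulting sequence of trials and purchases has the law of the market. The \emph{clock} $\tau_i$ is the time elapsed within chain $i$. At every moment,
\begin{equation}\label{eq:sandwich}
S_i(d_i)\le\tau_i<S_i(d_i+1).
\end{equation}

For an arbitrary policy, take $\omega_i=v_{\sigma_i}$. Lemma~\ref{lem:balance}(a), applied to the fractions of time spent in each ranking, and the bounds $v_n\le v_{\sigma_i}\le v_1$ give
\begin{equation}\label{eq:clocks}
\max_{i\ge2}\tau_i\ge\rho\,\tau_1,\qquad \tau_2\ge\rho_0\,\tau_1
\end{equation}
on every sample path. For the balanced ranking, we may instead take $\omega_i=\bar v_i$, and then $\tau_i\le\rho\tau_1$ for all rivals.

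Purchases are converted into clock time by the function
\[
F(x)=\int_0^x\frac{dy}{1+f(\lfloor y\rfloor)},
\]
which is increasing, concave, and $1$-Lipschitz, with $F(0)=0$.

\begin{lemma}\label{lem:clock}
Suppose that $\sum_d(1+f(d))^{-2}<\infty$, and let $M=1+\max_i\sup_m|S_i(m)-F(m)|$. Then $\Prob(M\ge s)\le Ce^{-As/2}$ for all $s\ge0$, and $|\tau_i-F(d_i)|\le M$ at every moment. In particular, the balanced ranking satisfies
\begin{equation}\label{eq:master}
F(d_{i,T})\le\rho F(d_{1,T})+2M\qquad\text{for all $T$ and all $i\ge2$.}
\end{equation}
\end{lemma}

\paragraph{Two Constraints on Every Count Signal}
The next lemma needs no summability assumption. Its first part shows that predictability requires $F$ to grow quickly. Its second shows that low waste requires $F$ to grow slowly.

\begin{lemma}\label{lem:necessary}
Let $f$ be any count signal.
\begin{enumerate}
\item[(a)] There are constants $c,C>0$ such that every policy satisfies, for all $T\ge1$,
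\[
U_T\ge c\,e^{-CF(T)},\qquad R_T\ge c\,Te^{-CF(T)}-C .
\]
\item[(b)] Let $0\le w(T)=o(T)$ and $\delta>0$. Suppose that, for each large $T$, some policy has $\Prob(W_T\le w(T))\ge\delta$. Then there is a constant $B\ge0$ such that, for all large $T$,
\[
\rho F(q_1T/2)\le F(w(T))+B .
\]
\end{enumerate}
\end{lemma}

\paragraph{The Efficiency--Predictability Frontier}
A \emph{budget} is a nondecreasing, concave, unbounded function $w:[0,\infty)\to[1,\infty)$ with $w(x)=o(x)$. Write $w^{\circ k}$ for its $k$th iterate, with $w^{\circ0}(x)=x$, and define
\[
\Phi_w(x)=\inf_{k\ge0}\ \rho^{-k}\,w^{\circ k}(x).
\]
The main result states that this function governs the attainable predictability.

\begin{theorem}[The Frontier]\label{thm:frontier}
Let $w$ be a budget.
\begin{enumerate}
\item[(i)] Suppose that a count design has $\liminf_T\Prob(W_T\le w(T))>0$, and let $\bar w=3w/q_1$. Then there is a constant $C$ such that, for all $T\ge1$,
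\[
F(T)\le C\Phi_{\bar w}(T)\qquad\text{and}\qquad U_T\ge\exp\big(-C\Phi_{\bar w}(T)\big).
\]
This holds even if the policy is chosen separately for each $T$.
\item[(ii)] For every $\Lambda>0$, there is a count signal with the following properties under the balanced ranking. Almost surely, $W_T\le(2n/q_n)\,w(T)$ for all large $T$. Moreover, for all large $T$,
\[
U_T\le\exp\big(-\Lambda\Phi_w(T)\big).
\]
\end{enumerate}
Consequently, for any positive function $L$, some count design has $W_T=O(w(T))$ almost surely and $U_T\le e^{-L(T)}$ for all large $T$ if and only if $L=O(\Phi_{Cw})$ for some constant $C\ge1$.
\end{theorem}

The signal in (ii) is explicit: $1/f(d)$ is a constant multiple of the increment of $\Phi_w+\sqrt{\Phi_w}$ from $d$ to $d+1$. The next corollary evaluates two cases. In it, $\log^*T$ is the number of logarithms needed to bring $T$ down to at most $1$.

\begin{corollary}\label{cor:power}
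Let $0<\beta<1$ and $\gamma>0$. Some count design has $W_T=O(T^\beta)$ almost surely and $U_T\le\exp(-(\log T)^\gamma)$ for all large $T$ if and only if
\[
\beta^\gamma\ge\rho .
\]
For a positive function $L$, some count design has $W_T=O(\log T)$ almost surely and $U_T\le e^{-L(T)}$ for all large $T$ if and only if $L(T)=O(\rho^{-\log^*T})$.
\end{corollary}

\paragraph{The Optimality of the Linear Signal}
Regret accounts both for the waste on typical paths and for the rare paths on which a rival dominates. A regret exponent below one requires the latter to have polynomially small probability. This corresponds to $\gamma\ge1$ on the frontier, and hence to $\beta\ge\rho$. The following theorem locates the boundary more finely.

\begin{theorem}[Optimal Regret of Count Signals]\label{thm:regret}
Let $\epsilon:[1,\infty)\to[0,\infty)$ be nonincreasing. Some count design has $R_T=O(T^{\rho-\epsilon(T)})$ if and only if
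\begin{equation}\label{eq:test}
\int_2^\infty\frac{\epsilon(T)}{T\log T}\,dT<\infty .
\end{equation}
The condition is necessary even if the policy is chosen separately for each $T$. The linear signal $f(d)=d/K$ with $K>4/A$ has $R_T=O(T^\rho)$ under the balanced ranking.
\end{theorem}

For instance, regret $O(T^{\rho-(\log\log T)^{-s}})$ is attainable for every $s>1$, but not for $s=1$. The next corollary shows that only signals that are close to linear, in an averaged sense, attain the optimal exponent. It also gives the cost of beating that exponent on typical paths.

\begin{corollary}\label{cor:rigid}
If a count design has $R_T\le T^{\rho+o(1)}$, then
\[
\sum_{d<T}\frac1{1+f(d)}=(\log T)^{1+o(1)} .
\]
If a count design has $\liminf_T\Prob(W_T\le T^\beta)>0$ for some $0<\beta<\rho$, then $R_T=T^{1-o(1)}$.
\end{corollary}

\paragraph{Unknown Qualities}
The lower bounds above allow the designer to know the qualities. The optimal exponents can be attained without this knowledge, by signals that do not depend on the market.

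\begin{theorem}[Designs that Learn]\label{thm:learning}
In every market, the plug-in ranking has the following guarantees.
\begin{enumerate}
\item[(i)] Let $\gamma>0$ and $f_\gamma(d)=d\,(\log(e^\gamma+d))^{1-\gamma}$. With this signal, $W_T\le T^{\rho^{1/\gamma}+o(1)}$ almost surely, and $U_T\le\exp(-c(\log T)^\gamma)$ for some $c>0$ and all large $T$.
\item[(ii)] With the signal $f(d)=d/\log\log(e^e+d)$, we have $R_T\le T^{\rho+o(1)}$.
\end{enumerate}
\end{theorem}

\paragraph{Signals Based on Market Shares}
A share signal can reward the leader in a way that does not fade as its rivals accumulate purchases. For $b>1$, define the \emph{badge signal} by
\[
g_b(\phi)=\begin{cases}\phi&\text{if }\phi\le1/2,\\ b\,\phi&\text{if }\phi>1/2.\end{cases}
\]
We pair it with the \emph{corrective ranking}. If a rival has share above $1/2$, this policy puts product $1$ first and that rival last. Otherwise, it uses the balanced ranking.

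\begin{theorem}[Optimal Regret of Share Signals]\label{thm:share}
If a share design has $R_T=O(T^\beta)$, then $\beta\ge\rho_0\rho$. Conversely, for every $1<b<1/\rho_0$ and every sufficiently large weight $K$, the badge signal with the corrective ranking has $R_T=O(T^{\rho/b})$. The infimum of the regret exponents of share designs is therefore $\rho_0\rho$.
\end{theorem}

The restriction on $b$ reflects a known mechanism. Stable shares trap an urn with positive probability \cite{Hill}, and a large enough advantage for the majority option causes lock-in \cite{Gelastopoulos}. The theorem shows that, in the limit, the badge extracts the entire gain in the exponent that is compatible with avoiding such a trap.

\section{An Illustration}
\label{sec:illustration}

Consider two products with equal visibilities and $q_2=q_1/2$. Rankings play no role, and $\rho=\rho_0=1/2$. Theorem~\ref{thm:learning} and Lemma~\ref{lem:necessary}(a) give the following rates.
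\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
Signal & Almost sure bound on $W_T$ & $U_T$\\
\hline
$f_2(d)\sim d/\log d$ & $T^{1/\sqrt2+o(1)}$ & $\exp(-\Theta(\log^2T))$\\
$f_1(d)=d$ & $T^{1/2+o(1)}$ & $\exp(-\Theta(\log T))$\\
$f_{1/2}(d)\sim d\sqrt{\log d}$ & $T^{1/4+o(1)}$ & $\exp(-\Theta(\sqrt{\log T}))$\\
\hline
\end{tabular}
\end{center}
All three markets converge almost surely to a monopoly of the better product. The third has the smallest bound on waste, yet its regret is $T^{1-o(1)}$ by Corollary~\ref{cor:rigid}. No count design in this market has regret $O(T^{0.49})$. The badge signal with $b=1.9$ and a large weight has regret $O(T^{0.264})$.

\section{Discussion}
\label{sec:discussion}

This paper treated the social signal as part of the design of a trial-offer market. The results connect the unpredictability observed in \cite{SDW} with the convergence proved in \cite{VABB}, and they have three main implications.
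\begin{itemize}
\item For count signals, faster concentration on the best product has an unavoidable cost in predictability. Rankings affect the exponents of this trade-off through $\rho$, but no ranking removes it.
\item Linear reinforcement is more than a convenient modelling choice. Suitably scaled, it has the best regret exponent of all count signals.
\item The displayed statistic matters. Signals built from market shares can outperform every count signal by a power of the horizon.
\end{itemize}

The lower bounds require the signal to be independent of the horizon. Indeed, suppose that $T$ is known. Use the ranking by quality, with $f(d)=D$ for $d<C\log T$ and $f(d)=T^2$ otherwise, where $D$ is so large that $q_1(A_1+D)>q_i(A_i+D)$ for all rivals. Some product reaches the threshold after $O(\log T)$ participants in expectation. For large $C$, a Chernoff bound shows that it is product $1$ except with probability $O(1/T)$. In that case, a rival is tried again before the horizon with probability $O(1/T)$. The regret is thus $O(\log T)$.

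Our results are asymptotic, and their constants may be large. They do not cover heterogeneous customers or signals that depend on time or on the entire vector of counts. We also leave open whether some share design attains the infimum $\rho_0\rho$.

\newpage
\section*{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:balance}]
Let $V_k=v_{n-k+1}+\dots+v_n$.

(a) Any $k$ products receive total visibility at least $V_k$ in every ranking. Hence, for each $k\le n-1$,
\[
V_k\le\sum_{i=2}^{k+1}\bar v_i\le\Big(\max_{i\ge2}q_i\bar v_i\Big)\sum_{i=2}^{k+1}\frac1{q_i}.
\]

(b) Let $y_i=\rho q_1v_1/q_i$ for $i\ge2$. These numbers are nondecreasing in $i$, so by \eqref{eq:rho} any $k$ of them sum to at least $V_k$. Let $P$ be the convex hull of the permutations of $(v_2,\dots,v_n)$. We need a point $x\in P$ with $x\le y$ coordinatewise. If there is none, strict separation gives a vector $\theta\ge0$ with $\theta\cdot x>\theta\cdot y$ for all $x\in P$. Order the rivals by decreasing $\theta_i$, and let $x$ assign them $v_n,v_{n-1},\dots,v_2$ in that order. All partial sums of $y-x$ in this order are nonnegative. Summation by parts gives $\theta\cdot(y-x)\ge0$, a contradiction. This argument does not use $q_1>q_2$.

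(c) The normalizing constant is $\sum_\sigma\mu(\sigma)\sum_jv_{\sigma_j}a_j=\sum_j\bar v_ja_j$. The probability of showing $\sigma$ and having $i$ tried is thus $\mu(\sigma)v_{\sigma_i}a_i/\sum_j\bar v_ja_j$. Sum over $\sigma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clock}]
A standard exponential variable $\xi$ satisfies $\E e^{\lambda(\xi-1)}=e^{-\lambda}/(1-\lambda)\le e^{\lambda^2}$ for $|\lambda|\le1/2$. Since $r_i(d)\ge A$, for either sign and every $m$,
\[
\E\exp\Big(\pm\frac A2\big(S_i(m)-\E S_i(m)\big)\Big)\le\exp\Big(\frac{A^2}{4}\sum_{d\ge0}r_i(d)^{-2}\Big)<\infty .
\]
The exponentials on the left are submartingales in $m$. Doob's maximal inequality gives $\Prob(\sup_m|S_i(m)-\E S_i(m)|\ge s)\le Ce^{-As/2}$. Moreover,
\[
|\E S_i(m)-F(m)|\le\sum_{d\ge0}\frac{|1-A_i|}{(A_i+f(d))(1+f(d))}<\infty .
\]
A union bound over $i$ proves the tail estimate. The bound $|\tau_i-F(d_i)|\le M$ follows from \eqref{eq:sandwich} and $F(d+1)\le F(d)+1$. Combining it with $\tau_i\le\rho\tau_1$ gives \eqref{eq:master}.
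\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
The ratio $(A_i+f(d))/(1+f(d))$ lies between two positive constants. Hence $\E S_i(m)=\Theta(F(m))$, uniformly in $m\ge1$.

(a) Let $s=2\E S_2(T+1)\le C(F(T)+1)$. By Markov's inequality and independence, the event
\[
\{S_2(T+1)\le s\}\cap\{S_1(1)>s/\rho_0\}
\]
has probability at least $\frac12\exp(-r_1(0)s/\rho_0)$. Consider the moment of the $T$th trial on this event. Since $d_{2,T}\le T$, \eqref{eq:sandwich} gives $\tau_2<s$. Then \eqref{eq:clocks} gives $\tau_1<s/\rho_0<S_1(1)$, so product $1$ has not been purchased. Therefore
\[
U_T\ge\Prob(d_{1,T}=0)\ge ce^{-CF(T)} .
\]
If $d_{1,T}=0$, then either $W_T\ge T/2$ or the first $\lceil T/2\rceil$ trials in chain $1$ all fail. Thus
\[
\E W_T\ge\frac T2\Big(\Prob(d_{1,T}=0)-(1-q_1)^{T/2}\Big),
\]
and the bound on $R_T$ follows from \eqref{eq:RW}.

(b) The claim is immediate if $F$ is bounded, so assume that it is unbounded. Let $m=\lceil q_1T/2\rceil$ and $\ell=\lfloor w(T)\rfloor+1$. With probability tending to one, the first $\lceil3T/4\rceil$ trials of chain $1$ include at least $m$ purchases. If this happens, $W_T\le w(T)$, and $T$ is large, then $d_{1,T}\ge m$ and $d_{i,T}<\ell$ for all rivals. By \eqref{eq:sandwich} and \eqref{eq:clocks}, for all large $T$,
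\begin{equation}\label{eq:event}
\Prob\Big(\rho S_1(m)\le\max_{i\ge2}S_i(\ell)\Big)\ge\delta/2 .
\end{equation}
This statement concerns only the independent chains and no longer involves the policy.

We first deduce that Lemma~\ref{lem:clock} applies. We have $\operatorname{Var}S_1(m)\le\E S_1(m)/A$ and $\E S_1(m)\to\infty$. By Chebyshev's inequality, $S_1(m)\ge\frac12\E S_1(m)$ with probability tending to one. By Markov's inequality, $\max_{i\ge2}S_i(\ell)\le(4/\delta)\sum_{i\ge2}\E S_i(\ell)$ with probability at least $1-\delta/4$. For large $T$, these two events and the event in \eqref{eq:event} have a common point, so $F(m)\le CF(\ell)$. Concavity gives $F(T)\le(2/q_1)F(m)$. Hence there is $C_0\ge2$ with $F(T)\le C_0F(w(T)+1)$ for all large $T$.

Since $w(T)=o(T)$, it follows that $F(x)\le C_0F(x/C_0^3)$ for all large real $x$. Iteration yields $F(x)=O(x^{1/3})$. As $f$ is nondecreasing,
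\[
\frac1{1+f(d)}\le\frac{F(d+1)}{d+1}=O(d^{-2/3}),
\]
so the squares are summable.

By Lemma~\ref{lem:clock}, we can choose $B$ with $\Prob(2M>B)<\delta/2$. The event in \eqref{eq:event} then meets $\{2M\le B\}$. At a common point, $\rho F(m)\le F(\ell)+2(M-1)\le F(w(T))+B$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
(i) For large real $x$, apply Lemma~\ref{lem:necessary}(b) with $T=\lceil2x/q_1\rceil\le3x/q_1$. Since $w$ is nondecreasing, concave, and positive, $w(T)\le(3/q_1)w(x)=\bar w(x)$. Therefore
\[
\rho F(x)\le F(\bar w(x))+B .
\]
After increasing $B$, this holds for all $x\ge0$. Iterating $k\ge1$ times, and using $F(y)\le y$ and $\bar w\ge1$, we get
\[
\rho^kF(x)\le F(\bar w^{\circ k}(x))+\frac B{1-\rho}\le\Big(1+\frac B{1-\rho}\Big)\bar w^{\circ k}(x).
\]
The inequality between the outer terms also holds for $k=0$. Dividing by $\rho^k$ and taking the infimum gives $F\le C\Phi_{\bar w}$. The bound on $U_T$ follows from Lemma~\ref{lem:necessary}(a), because $\Phi_{\bar w}(T)\ge1$ for $T\ge1$.

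\medskip
(ii) \emph{The signal.} Write $\Phi=\Phi_w$. As an infimum of nondecreasing concave functions, $\Phi$ is nondecreasing and concave, and $\Phi(0)=0$. It is unbounded, since every iterate of $w$ tends to infinity and the $k$th term of the infimum is at least $\rho^{-k}$ for $k\ge1$. Shifting the index gives
\begin{equation}\label{eq:shift}
\Phi(w(x))\ge\rho\,\Phi(x).
\end{equation}
There is a constant $D$ with $w(x)\le\rho^3x+D$ for all $x$, and so $w^{\circ k}(x)\le\rho^{3k}x+D/(1-\rho^3)$. Choosing $\rho^{-k}$ of order $x^{1/3}$ shows that $\Phi(x)=O(x^{1/3})$.

Let $G=\Phi+\sqrt\Phi$ and $\Delta_d=G(d+1)-G(d)$. The function $G$ is nondecreasing, concave, and unbounded. Thus $\Delta_d$ is positive and nonincreasing, and $\Delta_d\le G(d+1)/(d+1)=O(d^{-2/3})$. For a constant $K>0$, define the count signal
\[
f(d)=\frac1{K\Delta_d}.
\]
Then $0\le K\Delta_d-1/(1+f(d))\le K^2\Delta_d^2$. Hence Lemma~\ref{lem:clock} applies, and $F(x)=KG(x)+O(1)$ uniformly in $x\ge0$.

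\emph{The waste.} By \eqref{eq:master}, every rival satisfies $G(d_{i,T})\le\rho G(T)+2M/K+O(1)$. By \eqref{eq:shift},
\[
G(w(T))\ge\rho G(T)+(\sqrt\rho-\rho)\sqrt{\Phi(T)} .
\]
The last term tends to infinity and $M$ is almost surely finite. So, almost surely, $d_{i,T}<w(T)$ for all large $T$. By the strong law of large numbers, chain $i$ needs $(1+o(1))k/q_i$ trials to make $k$ purchases. Therefore $N_{i,T}\le2w(T)/q_n$ for all large $T$, and we sum over the rivals.

\emph{The unpredictability.} We record a bound that will be used again. Let $c_1=q_n/(2n)$. Suppose that $\rho'<1$ and that a random variable $Z$ satisfies $F(d_{i,T})\le\rho'F(d_{1,T})+Z$ for all rivals. Then
\begin{equation}\label{eq:U}
U_T\le\Prob\big(Z\ge(1-\rho')F(c_1T)\big)+e^{-q_nT/8}.
\end{equation}
Indeed, the total number of purchases stochastically dominates a binomial variable with parameters $T$ and $q_n$. It is thus at least $q_nT/2$, except with probability at most $e^{-q_nT/8}$. If it is at least $q_nT/2$ and the best-selling rival $i$ has $d_{i,T}\ge d_{1,T}$, then $d_{i,T}\ge c_1T$ and $Z\ge(1-\rho')F(d_{i,T})$. This proves \eqref{eq:U}.

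Apply \eqref{eq:U} with $\rho'=\rho$ and $Z=2M$. Concavity gives $G(c_1T)\ge c_1\Phi(T)$, so
\[
U_T\le C_K\exp\big(-\tfrac14(1-\rho)c_1AK\,\Phi(T)\big)+e^{-q_nT/8},
\]
where $C_K$ does not depend on $T$. Choose $K$ with $(1-\rho)c_1AK/4>\Lambda$. The claim follows because $\Phi(T)\to\infty$ and $\Phi(T)=o(T)$.

\medskip
\emph{The equivalence.} If $W_T=O(w(T))$ almost surely, there is a deterministic $C\ge1$ such that, with positive probability, $W_T\le Cw(T)$ for all $T$. Part (i), applied to the budget $Cw$, proves necessity. Part (ii), applied to the budget $Cw$ in the condition $L=O(\Phi_{Cw})$, proves sufficiency.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
It suffices to compute the order of $\Phi_w$ for the two families of budgets below, with $C\ge1$ arbitrary.

Let $w(x)=C(1+x)^\beta$ and $\gamma^*=\log\rho/\log\beta$. For $T\ge1$, induction gives
\[
T^{\beta^k}\le w^{\circ k}(T)\le(2C)^{1/(1-\beta)}\,T^{\beta^k}.
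\]
For $T\ge e$, put $y_k=\beta^k\log T$. Then $\rho^{-k}T^{\beta^k}=(\log T)^{\gamma^*}y_k^{-\gamma^*}e^{y_k}$. The function $y^{-\gamma^*}e^y$ has a positive minimum on $(0,\infty)$, and some $y_k$ lies in $(\beta,1]$. Hence
\begin{equation}\label{eq:powerPhi}
\Phi_w(T)=\Theta\big((\log T)^{\log\rho/\log\beta}\big).
\end{equation}
The condition $\gamma\le\gamma^*$ is equivalent to $\beta^\gamma\ge\rho$.

Now let $w(x)=C\log(e+x)$ and $j=\log^*T\ge1$. Choose $D\ge1$ with $C\log(e+De^y)\le Dy$ for all $y\ge1$. Induction gives $\log^{\circ k}T\le w^{\circ k}(T)\le D\log^{\circ k}T$ for $k<j$. Taking $k=j-1$ shows that $\Phi_w(T)=O(\rho^{-j})$. Conversely, the terms with $k\ge j$ are at least $\rho^{-j}$. For $k<j$, we have $\log^{\circ k}T\ge\exp^{\circ(j-1-k)}(1)\ge c\rho^{-(j-k)}$. Thus $\Phi_w(T)=\Theta(\rho^{-j})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
\emph{Necessity.} Suppose that $R_T=O(T^{\rho-\epsilon(T)})$ and that the integral in \eqref{eq:test} diverges. Replacing $\epsilon$ by $\min(\epsilon,\rho/2)$ preserves both properties. Since $\rho<1$, Lemma~\ref{lem:necessary}(a) implies that
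\begin{equation}\label{eq:Flog}
F(T)\ge c\log T\qquad\text{for all large }T.
\end{equation}
We derive a contradiction by showing that $F(T)=o(\log T)$.

By \eqref{eq:RW} and Markov's inequality, Lemma~\ref{lem:necessary}(b) applies to $w(T)=CT^{\rho-\epsilon(T)}$ for a large $C$. For large $u$, use it at $T=\lceil2e^u/q_1\rceil\le e^{2u}$. Put $\eta(u)=\epsilon(e^{2u})$, so that $\eta(u)\le\epsilon(T)$. We obtain constants $D\ge0$ and $u^*>0$ such that, for $u\ge u^*$,
\[
\rho F(e^u)\le F(e^{\psi(u)})+B,\qquad\text{where }\psi(u)=(\rho-\eta(u))u+D .
\]
Increase $u^*$ so that $\rho u/2\le\psi(u)\le(1+\rho)u/2$ for $u\ge u^*$.

Starting from $u_0=u\ge u^*$, let $u_{j+1}=\psi(u_j)$, and let $k$ be the first index with $u_k<u^*$. Then $k\to\infty$ as $u\to\infty$. Iteration gives
\begin{equation}\label{eq:Fk}
F(e^u)\le\rho^{-k}\Big(F(e^{u^*})+\frac B{1-\rho}\Big).
\end{equation}
On the other hand,
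\[
\frac{\rho u^*}2\le u_k=u\prod_{j<k}\Big(\rho-\eta(u_j)+\frac D{u_j}\Big)
\le u\rho^k\exp\Big(\frac D\rho\sum_{j<k}\frac1{u_j}-\frac1\rho\sum_{j<k}\eta(u_j)\Big).
\]
The first sum is bounded independently of $u$, because the $u_j$ decrease geometrically and $u_{k-1}\ge u^*$. For the second sum, note that $u_{k-j}\le(2/\rho)^ju^*$ and that $\eta$ is nonincreasing. Thus
\[
\sum_{j<k}\eta(u_j)\ge\sum_{j=1}^k\eta\big((2/\rho)^ju^*\big).
\]
Divergence in \eqref{eq:test} is equivalent to $\int_1^\infty\eta(u)\,du/u=\infty$. By the integral test, the last sum tends to infinity with $k$. Hence $\rho^{-k}=o(u)$, and \eqref{eq:Fk} gives $F(e^u)=o(u)$. This contradicts \eqref{eq:Flog}.

\medskip
\emph{Sufficiency.} Assume \eqref{eq:test}, and now let $\eta(u)=\epsilon(e^u)$, which tends to zero. Define
\[
h(u)=\frac8{\rho(1-\rho)}\int_u^\infty\frac{\eta(s)}{1+s}\,ds,\qquad
H(u)=u+\int_0^uh(s)\,ds .
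\]
The function $h$ is finite and nonincreasing, and it tends to zero. For $u\ge2$ and $u/2\le s\le u$,
\[
h(\rho s)-h(s)\ge\frac8{\rho(1-\rho)}\,\eta(u)\,\frac{(1-\rho)s}{1+s}\ge\frac4\rho\,\eta(u).
\]
Therefore
\[
H(\rho u)-\rho H(u)=\rho\int_0^u\big(h(\rho s)-h(s)\big)\,ds\ge2u\,\eta(u).
\]
For large $u$, we have $\eta(u)\le\rho/2$ and $H'\le2$ on $[\rho u/2,\infty)$. It follows that
\begin{equation}\label{eq:H}
H\big((\rho-\eta(u))u\big)\ge\rho H(u).
\end{equation}

Take $K>4/A$, and set $f(0)=0$ and
\[
f(d)=\frac d{K(1+h(\log d))}\qquad(d\ge1).
\]
This signal is nondecreasing and satisfies the hypothesis of Lemma~\ref{lem:clock}. Comparing a monotone sum with its integral gives $F(m)=KH(\log m)+O(1)$ for $m\ge1$. Use the balanced ranking. By \eqref{eq:master} and \eqref{eq:H}, for large $T$, every rival with $d_{i,T}\ge1$ satisfies
\[
H(\log d_{i,T})\le H\big((\rho-\epsilon(T))\log T\big)+2M/K+O(1).
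\]
Since $H'\ge1$, this gives $d_{i,T}\le CT^{\rho-\epsilon(T)}e^{2M/K}$. The last factor has finite expectation because $2/K<A/2$, and \eqref{eq:RW} gives the regret bound. When $\epsilon=0$, the construction is the linear signal $f(d)=d/K$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rigid}]
Suppose that $R_T\le T^{\rho+o(1)}$. Lemma~\ref{lem:necessary}(a) gives \eqref{eq:Flog}. For each $\beta\in(\rho,1)$, Markov's inequality gives $\Prob(W_T\le T^\beta)\to1$. Theorem~\ref{thm:frontier}(i) and \eqref{eq:powerPhi} then give $F(T)=O((\log T)^{\log\rho/\log\beta})$. Letting $\beta$ decrease to $\rho$ proves the first claim.

Under the hypothesis of the second claim, the same bound on $F$ holds with $\log\rho/\log\beta<1$. Thus $F(T)=o(\log T)$, and Lemma~\ref{lem:necessary}(a) gives $R_T\ge T^{1-o(1)}$. Finally, $R_T\le T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
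Taking logarithmic derivatives shows that the signals in the statement are nondecreasing. They also satisfy the hypothesis of Lemma~\ref{lem:clock}. In the embedding, let $\omega$ be the vector $\bar v$ computed from the current estimates. All speeds then lie in $[q_nv_n,q_1v_1]$.

Fix $\rho'\in(\rho,1)$. Formula \eqref{eq:rho} is continuous in the sorted qualities, and $q_1>q_2$. So there is $\zeta>0$ such that $\bar v_1=v_1$ and $\max_{i\ge2}q_i\bar v_i\le\rho'q_1v_1$ whenever all estimates are within $\zeta$ of the true qualities.

Let $J_i$ be the least positive integer such that, for every $N\ge J_i$, the estimate based on the first $N$ trials of chain $i$ is within $\zeta$ of $q_i$. By Hoeffding's inequality and a union bound over $N$, the variable $J_i$ has an exponential tail. Let $\ell_i$ be the time of trial $J_i$ within chain $i$. Trials in this chain occur at rate at least $A$, so
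\[
\Prob(\ell_i>s)\le\Prob(J_i>As/2)+\Prob\big(\mathrm{Poisson}(As)\le As/2\big)\le Ce^{-cs}.
\]
All estimates are within $\zeta$ of the truth after time $t^*=\max_i\ell_i/(q_nv_n)$ of the embedding. Hence $\tau_i\le\rho'\tau_1+q_1v_1t^*$ for all rivals at every moment. By Lemma~\ref{lem:clock},
\begin{equation}\label{eq:learn}
F(d_{i,T})\le\rho'F(d_{1,T})+Z\qquad\text{for all $T$ and all $i\ge2$,}
\end{equation}
where $Z=2M+q_1v_1t^*$ satisfies $\Prob(Z\ge s)\le Ce^{-cs}$.

(i) Here $F(x)\sim(\log x)^\gamma/\gamma$. By \eqref{eq:learn}, almost surely $\limsup_T\log(1+d_{i,T})/\log T\le(\rho')^{1/\gamma}$. The strong law of large numbers gives $N_{i,T}=O(1+d_{i,T})$ almost surely. Letting $\rho'$ decrease to $\rho$ along a sequence proves the bound on $W_T$. The bound on $U_T$ follows from \eqref{eq:U} with any fixed $\rho'$.

(ii) Here $F(x)\sim\log x\,\log\log x$. Fix $\beta\in(\rho',1)$. If a rival has $d_{i,T}\ge T^\beta$, then \eqref{eq:learn} gives
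\[
Z\ge F(T^\beta)-\rho'F(T)=(\beta-\rho'+o(1))\log T\,\log\log T .
\]
This event has probability $o(1/T)$, so $\E d_{i,T}\le T^\beta+o(1)$. Since $\beta$ can be taken arbitrarily close to $\rho$, the claim follows from \eqref{eq:RW}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:share}]
Write $y_i=KA_i+d_i$ and $Y=\sum_jy_j$. Since $g(\phi_i)=Y^{-1}y_i\,g(\phi_i)/\phi_i$, we can embed the market with $r_i(d)=KA_i+d$ by including the factor $g(\phi_i)/\phi_i$ in the weight $\omega_i$. These are the chains of the count signal $f(d)=d$ with appeals $KA_i$, for which $F(d)=\log(KA_i+d)+O(1)$. By Lemma~\ref{lem:clock} and \eqref{eq:sandwich}, there is a random variable $M'$ such that, whatever the speeds,
\begin{equation}\label{eq:shareclock}
|\tau_i-\log y_i|\le M'\ \text{ at every moment},\qquad \Prob(M'\ge s)\le Ce^{-KAs/2}.
\end{equation}

\medskip
\emph{Lower bound, first step: there is no trap.} Suppose that $R_T=O(T^\beta)$. It suffices to treat $0<\beta<1$. We claim that
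\begin{equation}\label{eq:notrap}
g(z)\ge\rho_0\,z\,g\big(1-(n-1)z\big)\qquad\text{for all }0<z<1/n .
\end{equation}
Otherwise, fix a $z$ for which the ratio $\theta$ of the left side to the right side is below one. Call a state \emph{trapped} if $\phi_i\le z$ for all $i\ne2$. In such a state, $\phi_2\ge1-(n-1)z>z$.

Fix any ranking in a trapped state. Let $P_i$ be the probability that the next participant purchases product $i$, and let $P=\sum_jP_j$. For $i\ne2$,
\[
\frac{P_i}{P}\le\frac{P_i}{P_2}\le\frac{q_1v_1\,g(z)}{q_2v_n\,g(1-(n-1)z)}=\theta z .
\]
Choose $\lambda>0$ with $\theta(e^\lambda-1)\le\lambda$, and let $X_i=y_i-zY$. The increment $\Delta X_i$ caused by the next participant satisfies, conditionally on the past and the ranking,
\[
\E e^{\lambda\Delta X_i}=1-P+e^{-\lambda z}\big(P+P_i(e^\lambda-1)\big)\le1-P+Pe^{-\lambda z}(1+\lambda z)\le1 .
\]
So $Q=\sum_{i\ne2}e^{\lambda X_i}$ is a nonnegative supermartingale until the market leaves the trapped states. At that time, $Q>1$.

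For any $m$, the first $m$ participants all purchase product $2$ with positive probability. If $m$ is large, this leads to a trapped state with $Q\le1/2$. By the maximal inequality, the market then stays trapped forever with conditional probability at least $1/2$. In a trapped state, product $2$ has the largest attraction and is tried with probability at least $v_n/(nv_1)$. Hence $\E W_T\ge c(T-m)$. This contradicts $\beta<1$ and proves \eqref{eq:notrap}.

\medskip
\emph{Lower bound, second step: some rival grows.} Rescale $g$ so that $\lim_{\phi\uparrow1}g(\phi)=1$. Then \eqref{eq:notrap} gives $\liminf_{z\downarrow0}g(z)/z\ge\rho_0$. Fix $\beta'\in(\beta,1)$. Markov's inequality and the Borel--Cantelli lemma along powers of two, together with the monotonicity of $W_T$, show that $W_T=O(T^{\beta'})$ almost surely. Thus $d_{1,T}\sim q_1T$ and $\phi_1\to1$ almost surely, while $\phi_1<1$ at all times.

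Use the weights
\[
\omega_i=v_{\sigma_i}\,\frac{g(\phi_i)/\phi_i}{g(\phi_1)/\phi_1}.
\]
Fix $0<\kappa<\rho_0$. We always have $\omega_1=v_{\sigma_1}$. Almost surely, from some participant onward, $\omega_i\ge\kappa v_{\sigma_i}$ for all rivals. Applying Lemma~\ref{lem:balance}(a) to the time after that participant gives $\max_{i\ge2}\tau_i\ge\kappa\rho\,\tau_1-O(1)$, with a random constant. By \eqref{eq:shareclock}, after $T$ participants,
\[
\max_{i\ge2}\log y_i\ge\kappa\rho\log T-O(1).
\]
Since $y_i\le KA_i+W_T$ for every rival, we get $\beta'\ge\kappa\rho$. Letting $\beta'\downarrow\beta$ and $\kappa\uparrow\rho_0$ yields $\beta\ge\rho_0\rho$.

\medskip
\emph{Upper bound.} Consider $g_b$ with the corrective ranking. When a rival has share above $1/2$, let $\omega_i=v_{\sigma_i}g_b(\phi_i)/(q_1v_1\phi_i)$. Otherwise, use the same formula with $\bar v_i$ in place of $v_{\sigma_i}$, as Lemma~\ref{lem:balance}(c) allows.

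Chain $1$ always runs at speed at least $1$. A rival with share above $1/2$ runs at speed at most $b\rho_0$, and any other rival at speed at most $q_2/q_1$. Let $\chi=\max(b\rho_0,q_2/q_1)<1$. By \eqref{eq:shareclock}, at time $t$ of the embedding,
\[
\log y_1-\log y_i\ge(1-\chi)t-2M'\qquad(i\ge2).
\]
Therefore $\phi_1>1/2$ at all times after $t^*=(2M'+\log n)/(1-\chi)$. From then on, chain $1$ runs at speed $b$ and every rival at speed at most $\rho$. It follows that $\tau_i\le t^*+(\rho/b)\tau_1$ at every moment. Using \eqref{eq:shareclock} again,
\[
d_{i,T}\le(KA_1+T)^{\rho/b}\,e^{t^*+2M'}\qquad(i\ge2).
\]
The last factor has finite expectation as soon as $KA/2>2+2/(1-\chi)$. By \eqref{eq:RW}, $R_T=O(T^{\rho/b})$.
\end{proof}

\end{document}
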